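# UNBOUNDED GRADIENT AMPLIFICATION IN DISCRETE ISOTROPIC TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that the discrete gradient of a regularized least-squares minimizer is obtained from the gradient of a least-squares solution by an operator of spectral radius at most one. We prove that for $p\ge4$ this cannot be improved to an $\ell_p$ bound independent of the image size, even for convex denoising. We consider total variation with the usual isotropic forward differences and Neumann boundary conditions on a $2n\times2n$ grid. For every large $n$ and every regularization parameter, we construct data whose Lipschitz constant is multiplied by at least $cn^{1/4}$ by the denoising. The $\ell_p$ norm of the gradient is multiplied by at least $cn^{1/4-1/p}$ for $p>4$, and by at least $c(\log n)^{1/4}$ for $p=4$. In the continuous model on a smooth convex domain, none of these norms can increase. The examples extend to every asymptotically linear potential, for a large enough parameter.

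*Key words and phrases.* Image restoration, Regularization, Total variation, Finite differences, Gradient estimates.

**1. Introduction.** We consider the restoration of an image from noisy data $y$ given on the grid $\Omega=\{-n+1,\dots,n\}^2$. The estimate $\hat x$ minimizes the cost-function

$$\mathcal F_y(x)=\|x-y\|^2+\beta\sum_{(i,j)\in\Omega}\varphi(\|G_{ij}x\|),\tag{1}$$

where $\|.\|$ is the Euclidean norm, $\beta>0$, and $\varphi$ is a potential function. We write $x_i$ for the $i$th column of $x$ and $x_i[j]$ for its entry in row $j$. The discrete gradient is the standard one [4],

$$G_{ij}x=\big(x_{i+1}[j]-x_i[j],\ x_i[j+1]-x_i[j]\big),\tag{2}$$

where the first component is set to zero if $i=n$ and the second if $j=n$. The operator $G$ collects all the $G_{ij}$. For $\varphi(t)=t$, (1) is the usual discrete isotropic form of the model of Rudin, Osher and Fatemi [9].

Regularization is meant to smooth, so one expects $G\hat x$ to be controlled by $Gy$. Nikolova [7, Section 4] studied this question for any observation operator of full column rank. For denoising with an increasing $\mathcal C^1$ potential such that $\varphi'(0)=0$, her Theorem 4.1 gives a linear operator $H_y$ with

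$$G\hat x=H_y\,Gy,\qquad \text{Spectral Radius}(H_y)\le1.\tag{3}$$

Her Theorem 4.2 is the analogue for $\varphi'(0)>0$, with $y$ replaced by its projection onto the images that are flat wherever $\hat x$ is. Since $H_y$ need not be normal, (3) gives no bound in a prescribed norm. Put

$$\|Gx\|_p=\Big(\frac1{4n^2}\sum_{(i,j)\in\Omega}\|G_{ij}x\|^p\Big)^{1/p},\qquad \|Gx\|_\infty=\max_{(i,j)\in\Omega}\|G_{ij}x\|.\tag{4}$$

For convex $\varphi$, the natural improvement of these theorems would be

$$\|G\hat x\|_p\le K\|Gy\|_p,\qquad K\text{ independent of } n,\ \beta\text{ and }y.\tag{5}$$

Several known results point towards (5). For the continuous total variation model on a convex domain, the minimizer inherits the modulus of continuity of the data. This is due to Caselles, Chambolle and Novaga [3] up to dimension seven and to Mercier [6] in general. On bounded smooth convex domains, Porretta [8, Theorem 1.3] proved the continuous form of (5) with $K=1$ for all $2\le p\le\infty$. He also gave an interior Lipschitz estimate.

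On the grid, (5) is immediate for $\varphi(t)=t$ and $p=1$. It holds for all $p$ if horizontal and vertical differences are penalized separately (Remark 2). Under periodic boundary conditions it holds for $p=2$, because $y\mapsto\hat x$ is nonexpansive and commutes with shifts. Estimates of this last kind enter the error analysis of Wang and Lucier [10]. The best-known defect of (2) is an excess of smoothing, namely the blurring of certain oblique edges; see Condat [5] and Caillaud and Chambolle [2].

We show that (5) is nevertheless false for total variation whenever $p\ge4$, and that the loss is a power of $n$ for $p>4$. The large gradients appear far from the boundary. We know of no earlier example in which the amplification grows with the size of the grid.

*Content of the paper.* The lower bounds are stated in section 2. In section 3 we solve a linearized form of the optimality conditions. In section 4 this solution is corrected to give the data and to prove the main theorem. Section 5 lists what remains open. Three lemmas of Fourier analysis are proved in the appendix.

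**2. Lower bounds on the restored gradient.** Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. Define

$$\Gamma_4(n)=(\log n)^{1/4},\qquad \Gamma_p(n)=n^{1/4-1/p}\quad(4<p\le\infty).\tag{6}$$

**2.1. Total variation.** For $\varphi(t)=t$ the cost-function is strictly convex, so $\hat x$ is unique.

**Theorem 2.1.** *Let $\mathcal F_y$ be given by (1)-(2) with $\varphi(t)=t$. There are absolute constants $n_0,\eta_0>0$ and a function $F\in\mathcal C^\infty([-1,1]^2)$ such that the following holds for every $n\ge n_0$.*

*(i) For every $\beta>0$ there is a nonconstant $y$ such that*

$$\|G\hat x\|_p\ge c\,\Gamma_p(n)\,\|Gy\|_\infty\ge c\,\Gamma_p(n)\,\|Gy\|_p,\qquad 4\le p\le\infty.\tag{7}$$

*(ii) Let $\beta=2n^2$ and $y^F_i[j]=nF(i/n,j/n)$. For every $\eta\in[1/n,\eta_0]$ there is $y$ such that*

$$\frac1n\max_\Omega|y-y^F|+\|G(y-y^F)\|_\infty\le C\eta,\tag{8}$$

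$$\|G\hat x\|_p\ge c\,\eta\,\Gamma_p(n),\qquad4\le p\le\infty.\tag{9}$$

*Both (7) and (9) remain true if only the pixels with $|i|,|j|\le n/2$ are counted in $\|G\hat x\|_p$.*

**Remark 1** (Mesh refinement)**.** View $x/n$ as a function on a mesh of step $1/n$ in $[-1,1]^2$, so that $Gx$ consists of its difference quotients. For $\beta=2n^2$, the function $n^{-4}\mathcal F_y$ discretizes the continuous model with the fixed parameter $2$. Take $\eta=n^{-\epsilon}$ with $0<\epsilon<1/4$. Then the data and their discrete gradients converge uniformly to $F$ and $\nabla F$, while the Lipschitz constants of the minimizers are at least $cn^{1/4-\epsilon}$.

**Remark 2** (Separate differences)**.** The coupling of the two components in (2) is essential, as the following classical monotonicity argument shows. Let $\varphi$ be convex and nondecreasing, and apply it separately to the horizontal and vertical differences $D_1x$ and $D_2x$. Optimality reads
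$$y=\hat x+\tfrac\beta2\big(D_1^T\xi^1+D_2^T\xi^2\big),$$
where the entries of $\xi^1$ and $\xi^2$ are subgradients of $\varphi(|.|)$ at the entries of $D_1\hat x$ and $D_2\hat x$. For $1<p<\infty$, apply $D_1$ and take the inner product with $\psi=|D_1\hat x|^{p-1}\mathrm{sign}(D_1\hat x)$. Every summand of $\langle D_1^T\xi^1,D_1^T\psi\rangle$ and of $\langle D_1\xi^2,D_2\psi\rangle$ is nonnegative. Hence $\|D_1\hat x\|_p\le\|D_1y\|_p$, and likewise for $D_2$. The cases $p=1,\infty$ follow by taking limits.

**2.2. Other potential functions.** We assume:

**H1.** $\varphi$ is continuous and nondecreasing on $\mathbb R_+$, and $\varphi(0)=0$.

We combine this with one of the following conditions.

**H2.** $\varphi(t)/t\to\ell\in(0,\infty)$ as $t\to\infty$.

**H3.** $\varphi(t)/t\to\ell\in(0,\infty)$ as $t\to0$.

Under H1, every nonzero convex potential with bounded derivative satisfies H2. Examples are Huber's function and $\sqrt{\alpha+t^2}-\sqrt\alpha$. The nonconvex potentials $\alpha t/(1+\alpha t)$ and $\log(1+\alpha t)$ satisfy H3.

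**Theorem 2.2.** *Let $n\ge n_0$ and let $\varphi$ satisfy H1. Assume that H2 holds and $\beta$ is large enough, or that H3 holds and $\beta$ is small enough, the threshold depending on $n$ and $\varphi$. Then there is a nonconstant $y$ such that every global minimizer of (1)-(2) satisfies (7), with an absolute constant $c$.*

*Proof.* Take $y$ from Theorem 2.1(i) for the parameter $2n^2$, and put $\lambda=\beta\ell/(2n^2)$. Then
$$\lambda^{-2}\mathcal F_{\lambda y}(\lambda x)=\|x-y\|^2+2n^2\sum_{(i,j)\in\Omega}\frac{\varphi(\lambda\|G_{ij}x\|)}{\lambda\ell}.$$
Let $\lambda\to\infty$ under H2, or $\lambda\to0$ under H3. The right side is at least $\|x-y\|^2$ and converges locally uniformly to the total variation cost-function. Its global minimizers therefore converge to the unique minimizer of the latter. Thus the data $\lambda y$ eventually satisfy (7) with $c$ halved. $\square$

In particular, for the smooth convex potential $\sqrt{\alpha+t^2}-\sqrt\alpha$, the operator $H_y$ in (3) can have norm at least $c\,\Gamma_p(n)$ with respect to (4).

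**3. The linearized problem.** We first give the idea of the construction; this paragraph is not used in the proofs. Where the dual field has unit length and direction $(\theta,1)$, optimality forces
$$x_{i+1}[j]=(1-\theta)x_i[j]+\theta x_i[j+1].$$
The continuous form of this relation is pure transport along level lines. On the grid it also diffuses, towards the right if $\theta>0$ and towards the left if $\theta<0$. If $\theta$ has the sign of $i$, all columns are smoothed copies of column $0$. The data term then sees column $0$ only through a norm of type $H^{-1/2}$. Since that column must also be monotone, it solves an obstacle problem and can leave a flat zone like a square root. This is the singularity familiar from the thin obstacle problem [1]. Here it extends over $\sqrt n$ rows, which accounts for the factor $n^{1/4}$.

Until the data are defined, columns are sequences indexed by $j\in\mathbb Z$, and $-n\le i\le n$. For a sequence $\psi$ we write $\|\psi\|_\infty=\sup_j|\psi[j]|$ and
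$$D\psi[j]=\psi[j+1]-\psi[j],\qquad D^-\psi[j]=\psi[j]-\psi[j-1],\qquad\widetilde\psi(k)=\sum_j\psi[j]z^{-j},$$
where $z=e^{\mathrm ik}$. Thus $D$ and $D^-$ have the symbols $z-1$ and $1-\bar z$. A prime on a function of $k$ denotes $d/dk$. Set
$$m=\sqrt n,\qquad s=|1-z|,\qquad\omega=(s^2+1/n)^{1/2},\qquad w_i=1+|i|/m.$$
The function $\omega$ is $1$-Lipschitz, $1/m\le\omega\le3$, and $\omega\asymp|k|+1/m$ on $[-\pi,\pi]$. Also $w_i\le2m$.

We fix $\eta\in[1/n,\eta_0]$. No constant below depends on $\eta$. The number $\eta_0$ is chosen small enough, and then $n_0$ large enough.

**3.1. The central column.** The first lemma is a truncated form of the Wiener–Hopf factorization of $s^3$.

**Lemma 3.1.** *There are nonnegative sequences $f$ and $g$, supported in $[0,m)$ and $(-m,-2]$ respectively, such that*

*(i) $f[j]\le C(j+1)^{-1/2}$ for $j\ge0$, $\ f[j]\ge c(j+1)^{-1/2}$ for $0\le j\le m/2$, and $g[j]\le C|j|^{5/2}$;*

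*(ii) $|\widetilde f|+\omega|\widetilde f'|\le C\omega^{-1/2}$ and $|\widetilde g|+\omega|\widetilde g'|\le C\omega^{-7/2}$;*

*(iii) $|\widetilde f-s^2\omega\,\widetilde g|\le Cm^{-1}\omega^{-3/2}$.*

We stack copies of these profiles. Let $b=3\lceil m\rceil$ and $L=\lfloor n/(8b)\rfloor\asymp m$. Let $\gamma_l=1-|l-L|/L$ for $0<l<2L$, and $\kappa=\sqrt{2/\pi}$. Define

$$\rho_0[j]=\eta\,m^{1/2}\sum_l\gamma_lf[j-lb],\qquad\mu[j]=\frac{2\eta}{\kappa}\,m^{-5/2}\sum_l\gamma_l\,g[j-lb].\tag{10}$$

Both sequences are supported in $[0,n/4]$, with $\sum_j\rho_0[j]\le C\eta n$ and $0\le\mu\le C\eta$. Moreover, $\mu$ and $D^-\mu$ vanish on $b\mathbb Z$ and on the support of $\rho_0$. The sequence $\rho_0$ will give the vertical differences in column $0$, and $\mu$ will shorten the dual field where that column is flat.

Put $W=\sum_l\gamma_lz^{-lb}$. The transform of $\frac12D^-\mu$ is $\Psi W$, where
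$$\Psi=\eta\kappa^{-1}m^{-5/2}(1-\bar z)\widetilde g,\qquad|\Psi|+\omega|\Psi'|\le C\eta\,(m\omega)^{-5/2}.$$

**3.2. The other columns.** Let $\theta(t)=t(1-t^2)$ and $\theta_i=\theta(i/n)$, so that $|\theta_i|<2/5$. Define
$$M_i=1+\theta_i(z-1),\qquad T_0=1,\qquad T_{i+1}=M_iT_i.$$
Thus $T_i=M_0\cdots M_{i-1}$ for $i>0$, and $T_i=(M_i\cdots M_{-1})^{-1}$ for $i<0$. Let $\tau_i$ be the sum of $|\theta_l|$ over the factors of this product, with $\tau_0=0$, and let $a_i=\lfloor\tau_i\rfloor$. Direct summation gives

$$1+\tau_i\asymp w_i^2,\qquad\tau_i\le w_i^2/2,\qquad\tau_i\le n/4+C.\tag{11}$$

Next let $\mathcal E(t)=\kappa\int_0^\infty e^{-tr-r^2/2}\,dr$ for $t\ge0$. With $\mathrm{sign}(0)=1$, set

$$E(t)=\mathrm{sign}(t)\,(1-t^2)\,\mathcal E(m\omega|t|),\qquad E_i=E(i/n).\tag{12}$$

Each $E_i$ is a smooth, real and even function of $k$. For $-n<i\le n$, define $R_i$ by

$$nT_i\big(E_{i-1}-|M_i|^2E_i+2\delta_{i0}\big)=\kappa m\omega\,T_i+R_i,\tag{13}$$

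where $\delta_{i0}$ is the Kronecker symbol.

**Lemma 3.2.** *Whenever the terms are defined,*

*(i) $|T_i|+\omega|(z^{-a_i}T_i)'|\le Ce^{-cw_i^2\omega^2}$, $\ |z^{-a_i}T_i-1|\le Cw_i\omega$, and $|T_{i+1}-T_i|\le C/m$;*

*(ii) $|E_i|\le1-(i/n)^2$, $\ \omega|E_i'|\le C$, $\ 1-|E_i|\le Cw_i\omega$, and $\big||E_{i+1}|-|E_i|\big|\le C/m$;*

*(iii) $|R_i|\le C$ and $|R_{i+1}-R_i|\le C\omega$.*

We measure the distance to the singularities by the weight
$$r_i[j]=w_i+\mathrm{dist}(j+a_i,\,b\mathbb Z).$$

**Lemma 3.3.** *Let $\widetilde\psi=PW$, where $P$ is $2\pi$-periodic and $\mathcal C^1$.*

*(i) If $|P|$ is bounded by $\omega^{-5/2}$, by $\omega^{-3/2}$, or by $\omega^{-1/2}e^{-cw_i^2\omega^2}$, then $\|\psi\|_\infty$ is at most $Cm^{3/2}$, $Cm^{1/2}$, or $Cw_i^{-1/2}$, respectively.*

*(ii) If $w_i|P|+|(z^{-a_i}P)'|$ has one of these three bounds, then the corresponding conclusion holds for $\|r_i\psi\|_\infty$.*

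Define real sequences $\rho_i^\circ$, $v_i$ and $v_i^*$ by

$$\widetilde{\rho_i^\circ}=T_i\,\widetilde{\rho_0},\qquad\widetilde{v_i}=M_iT_iE_i\Psi W,\qquad v_i^*=\mathrm{sign}(i)\,v_i.\tag{14}$$

Observe that $v_{\pm n}=0$ and $v_0=\frac12D^-\mu$. Finally put

$$Y_i=n^2\big(v_{i-1}-v_i+\theta_iD^-v_i+\delta_{i0}D^-\mu\big).\tag{15}$$

**Proposition 1.** *Whenever the terms are defined,*

$$\|\rho_i^\circ\|_\infty+\|r_iD\rho_i^\circ\|_\infty\le C\eta\,(m/w_i)^{1/2},\tag{16}$$

$$\|v_i\|_\infty\le C\eta\,\big(1-(i/n)^2\big)/m,\tag{17}$$

$$\|v_i/r_i\|_\infty+\|Dv_i\|_\infty+\|r_iD^2v_i\|_\infty\le C\eta/n,\tag{18}$$

$$\|v_{i+1}^*-v_i^*\|_\infty+m\|D(v_{i+1}^*-v_i^*)\|_\infty\le C\eta/n,\tag{19}$$

$$\|\rho_i^\circ+DY_i\|_\infty+\|Y_{i+1}-Y_i\|_\infty+\|Y_i\|_\infty/m\le C\eta.\tag{20}$$

The key point is the first term of (20): the large values of $\rho_i^\circ$ are cancelled by $DY_i$.

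*Proof.* We bound each symbol by Lemmas 3.1 and 3.2 and then apply Lemma 3.3. In the presence of $T_i$, a factor $w_i$ can be replaced by $C/\omega$, at the price of decreasing $c$ in the exponential.

The transform of $\rho_i^\circ$ is $\eta m^{1/2}T_i\widetilde fW$. The third case of Lemma 3.3(i), applied to $\rho_i^\circ$, and of Lemma 3.3(ii), applied to $D\rho_i^\circ$, gives (16).

The first case of Lemma 3.3(i) gives (17), and the second gives $\|Dv_i\|_\infty\le C\eta/n$. For $P=(z-1)^2M_iT_iE_i\Psi$ we have
$$w_i|P|+|(z^{-a_i}P)'|\le C\eta m^{-5/2}\omega^{-3/2},$$
which bounds $r_iD^2v_i$ as claimed.

The sequence $v_i^*[\,\cdot-a_i]-v_0$ has the transform $(M_iz^{-a_i}T_i|E_i|-1)\Psi W$, and the factor in parentheses is $O(w_i\omega)$. This sequence is therefore bounded by $C\eta w_i/n$. Since $v_0=0$ on $b\mathbb Z$, we get $|v_i[j]|\le C\eta w_i/n$ whenever $j+a_i\in b\mathbb Z$. The bound on $Dv_i$ now gives $|v_i|\le C\eta r_i/n$ everywhere. This completes (18).

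Inequality (19) follows from $\big|T_{i+2}|E_{i+1}|-T_{i+1}|E_i|\big|\le C/m$.

The symbol of $I-\theta_iD^-$ is $\overline{M_i}$, so (13) and (15) give
$$\widetilde{Y_i}=n(\kappa m\omega T_i+R_i)\Psi W.$$
Since $(z-1)(1-\bar z)=-s^2$, the transform of $\rho_i^\circ+DY_i$ is
$$\Big(\eta m^{1/2}T_i\big(\widetilde f-s^2\omega\widetilde g\big)+n(z-1)R_i\Psi\Big)W.$$
By Lemmas 3.1(iii) and 3.2(iii), the factor of $W$ is $O(\eta m^{-1/2}\omega^{-3/2})$. The factors of $W$ for $Y_{i+1}-Y_i$ and for $Y_i/m$ are $O(n\omega|\Psi|)$, which has the same bound. This proves (20). $\square$

**4. The data and their minimizer.** We build a dual field $\xi$ and an image $u$ whose gradient is aligned with $\xi$ up to a negligible error. The data are then read off from the optimality condition.

**4.1. The dual field and the candidate.** Let
$$h(q)=\sqrt{1-q^2},\qquad\Theta(q)=\frac q{h(q)}=-h'(q),\qquad Q(t)=\frac{\theta(t)}{\sqrt{1+\theta(t)^2}},\qquad q_i=Q(i/n).$$
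Then $\Theta(q_i)=\theta_i$. Define

$$\xi_i=(\xi_i^1,\xi_i^2)=\big(q_i+v_i,\ h(q_i+v_i)-\delta_{i0}\,\mu\big).\tag{21}$$

Since $|q_i|+|v_i|\le1/2$ and $0\le\mu\le1$, we have $\|\xi_i[j]\|\le1$ everywhere.

Put $\vartheta_0=0$ and, for $i\ne0$,
$$\vartheta_i=\mathrm{sign}(i)\,\Theta\big(\max\{|q_i|+v_i^*,\,0\}\big).$$
These sequences satisfy

$$|\vartheta_i|\le1/2,\qquad|\vartheta_i-\theta_i|\le C|v_i|,\qquad\|D\vartheta_i\|_\infty\le C\eta/n.\tag{22}$$

Starting from $\rho_0$, we solve in both directions

$$\rho_{i+1}=\rho_i+D(\vartheta_i\rho_i).\tag{23}$$

To do so, regard $\rho_0$ as a distribution of particles.

- For $i\ge0$, in passing from column $i$ to column $i+1$, a particle in row $j$ descends to row $j-1$ with probability $\vartheta_i[j]$.
- For $i<0$, in passing from column $i+1$ to column $i$, a particle in row $j$ descends with probability $|\vartheta_i[j]|/(1+|\vartheta_i[j]|)$. The trial is repeated from its new row until the first failure.

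The second rule gives $(1+|\vartheta_i[j]|)\rho_i[j]=\rho_{i+1}[j]+|\vartheta_i[j+1]|\rho_i[j+1]$, so both rules yield (23). Each $\rho_i$ is nonnegative, vanishes above row $n/4$, and has the same mass as $\rho_0$.

Set $u_i[j]=-\sum_{l\ge j}\rho_i[l]$. Then $|u|\le C\eta n$ and

$$G_{ij}u=\rho_i[j]\,\big(\vartheta_i[j],\,1\big),\qquad(i,j)\in\Omega.\tag{24}$$

This includes the last column and the last row, because $\vartheta_n=0$ and $\rho_i[n]=0$.

Fix a smooth $\zeta:[-1,1]\to[0,1]$ with $\zeta=1$ on $[-3/4,3/4]$ and $\zeta(\pm1)=0$, and write $\zeta[j]=\zeta(j/n)$. Our data on $\Omega$ are

$$y=u+n^2G^T(\zeta\xi).\tag{25}$$

**Lemma 4.1.** *For all $i$, $\ \|\rho_i-\rho_i^\circ\|_\infty\le C\eta^2$.*

*Proof.* The summable sequences $\varepsilon_i=\rho_i-\rho_i^\circ$ satisfy $\varepsilon_0=0$ and
$$\varepsilon_{i+1}[j]=(1-\vartheta_i[j])\,\varepsilon_i[j]+\vartheta_i[j+1]\,\varepsilon_i[j+1]+S_i[j],\qquad S_i=D\big((\vartheta_i-\theta_i)\rho_i^\circ\big).$$
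By (16), (18) and (22),
$$\|S_i\|_\infty\le\|D\vartheta_i\|_\infty\|\rho_i^\circ\|_\infty+C\|v_i/r_i\|_\infty\|r_iD\rho_i^\circ\|_\infty\le\frac{C\eta^2}n\Big(\frac n{m+|i|}\Big)^{1/2}.$$
Hence $\sum_i\|S_i\|_\infty\le C\eta^2$. For $i\ge0$ we have $0\le\vartheta_i\le1$, so
$$\|\varepsilon_{i+1}\|_\infty\le(1+\|D\vartheta_i\|_\infty)\|\varepsilon_i\|_\infty+\|S_i\|_\infty.$$
For $i<0$ we have $\vartheta_i\le0$. Evaluating the recursion at a row where $|\varepsilon_i|$ is maximal gives
$$(1-\|D\vartheta_i\|_\infty)\|\varepsilon_i\|_\infty\le\|\varepsilon_{i+1}\|_\infty+\|S_i\|_\infty.$$
Since $\|D\vartheta_i\|_\infty\le C\eta/n$, iterating outwards from $i=0$ proves the claim. $\square$

Let $\mathcal B$ be the set of pixels $(i,j)\in\Omega$ such that either $\zeta[j]\ne1$, or $i\ne0$ and $|q_i|+v_i^*[j]<0$.

**Lemma 4.2.** *Outside $\mathcal B$ we have $\langle\zeta[j]\xi_i[j],G_{ij}u\rangle=\|G_{ij}u\|$. Furthermore,*
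$$\sum_{(i,j)\in\mathcal B}\rho_i[j]\le Cn^2\,2^{-m^{1/5}}.$$

*Proof.* If $i\ne0$ and $(i,j)\notin\mathcal B$, then $\xi_i[j]$ is the unit vector in the direction $(\vartheta_i[j],1)$. In column $0$, $\xi_0=(0,1)$ on the support of $\rho_0$. The first claim thus follows from (24).

Let $X$ be the descent of a particle during the step governed by $\vartheta_l$. Whatever its starting row, $X$ is dominated by a Bernoulli or geometric variable of mean $t=\|\vartheta_l\|_\infty\le1/2$. Therefore $\mathbb E\,2^X\le(1-t)^{-1}\le4^t$. By (17), (22) and Markov's inequality,

$$\mathbb P\big(\text{the descent from column }0\text{ to column }i\text{ is at least }d\big)\le2^{\,2\tau_i+C|i|/m-d}.\tag{26}$$

To reach a row where $\zeta\ne1$, a particle must descend at least $3n/4$ rows. By (11) and (26), this has probability at most $2^{-n/4+Cm}$.

Suppose now that $i\ne0$ and $|q_i|+v_i^*[j]<0$. Comparing $|q_i|\ge|\theta_i|/2$ with (17) gives $|i|\le C\eta m\le m$, and then $|q_i|\ge|i|/(3n)$. By (19),
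$$|v_i^*-v_0|\le C\eta|i|/n\le|i|/(6n).$$
It follows that $v_0[j]<-1/(6n)$, and hence $\mu[j-1]>1/(3n)$.

By (10) and Lemma 3.1(i), $j-1=lb-d$ for some $l$ and some $d<m$ with $C\eta(d/m)^{5/2}>1/(3m^2)$. For small $\eta_0$ this forces $d\ge m^{1/5}$. Since $\rho_0$ vanishes on the rows $j,\dots,lb-1$, a particle arriving at $(i,j)$ has descended at least $m^{1/5}-1$ rows. As $|i|\le m$, (26) bounds the probability of such a descent by $C2^{-m^{1/5}}$.

There are $2n$ columns, each of mass at most $Cn$, and the second claim follows. $\square$

**4.2. Proof of Theorem 2.1.** We start with statement (ii), so $\beta=2n^2$ and $y$ is given by (25).

*The minimizer is close to $u$.* The field $\zeta\xi$ has length at most one. By (25), for every $x$,
$$\mathcal F_y(x)\ge\|x-y\|^2+2n^2\langle\zeta\xi,Gx\rangle=\|x-u\|^2+\|u-y\|^2+2n^2\langle\zeta\xi,Gu\rangle.$$
Take $x=\hat x$ and use $\mathcal F_y(\hat x)\le\mathcal F_y(u)$. Lemma 4.2 gives
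$$\|\hat x-u\|^2\le2n^2\sum_{(i,j)\in\Omega}\Big(\|G_{ij}u\|-\langle\zeta[j]\xi_i[j],G_{ij}u\rangle\Big)\le Cn^4\,2^{-m^{1/5}}.$$
Since $\eta\ge1/n$, for $n\ge n_0$ we obtain

$$\|G(\hat x-u)\|_\infty\le\eta^2.\tag{27}$$

*The bound on the data.* We first estimate the nonlinear remainder
$$N_i=h(q_i+v_i)-h(q_i)+\theta_iv_i.$$
Because $h$ is even, $N_i=\mathcal N(|q_i|,v_i^*)$, where $\mathcal N(q,v)=h(q+v)-h(q)-h'(q)v$ is $v^2$ times a smooth function. Let $V=\max_i\|v_i\|_\infty\le C\eta/m$. Taylor's formula, (18), (19) and the inequality $r_i[j+1]\le2r_i[j]$ give

$$\begin{aligned}
\|DN_i\|_\infty&\le CV\|Dv_i\|_\infty\le C\eta^2m/n^2,\\
\|D^2N_i\|_\infty&\le C\|Dv_i\|_\infty^2+C\|v_i/r_i\|_\infty\|r_iD^2v_i\|_\infty\le C\eta^2/n^2,\\
\|D(N_{i+1}-N_i)\|_\infty&\le CV\|D(v^*_{i+1}-v^*_i)\|_\infty+C\|Dv_i\|_\infty\big(\|v_{i+1}^*-v_i^*\|_\infty+V/n\big)\le C\eta^2/n^2.
\end{aligned}$$

Put $Z_i=u_i+Y_i-n^2D^-N_i$, so that $|Z|\le C\eta n$. Its vertical differences are
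$$DZ_i=(\rho_i-\rho_i^\circ)+(\rho_i^\circ+DY_i)-n^2DD^-N_i=O(\eta),$$
by Lemma 4.1 and (20). Next, $|\vartheta_i|\le Cw_i/m$ by (17) and (22). Together with (16) and Lemma 4.1, this gives
$$|u_{i+1}-u_i|=|\vartheta_i|\rho_i\le C\eta\,(w_i/m)^{1/2}\le C\eta.$$
Hence the horizontal differences of $Z$ are $O(\eta)$ as well.

Since $\xi^1_{\pm n}=0$ and $\zeta[\pm n]=0$, on the whole of $\Omega$ we have
$$\big(G^T(\zeta\xi)\big)_i=\zeta\,(\xi^1_{i-1}-\xi_i^1)-D^-(\zeta\xi_i^2).$$
Define
$$y^\circ_i=n^2\big(\zeta\,(q_{i-1}-q_i)-h(q_i)D^-\zeta\big),\qquad\Delta_i=\xi_i^2-h(q_i)=N_i-\theta_iv_i-\delta_{i0}\mu.$$
Then (15) and (25) yield
$$(y-y^\circ)_i[j]=\zeta[j]\,Z_i[j]+(1-\zeta[j])\,u_i[j]-n^2\,D^-\zeta[j]\,\Delta_i[j-1].$$

Each term on the right is $O(\eta n)$ and has first differences $O(\eta)$. For the first term, this follows from the bounds on $Z$ and from $|D\zeta|\le C/n$. For the second, we use in addition that $\rho_i[j]\le\eta$ wherever $\zeta[j]\ne1$, by Lemma 4.2. The third involves only rows with $|j|\ge n/2$. There $\Delta_i=h(|q_i|+v_i^*)-h(|q_i|)$ is $O(\eta)$ and has first differences $O(\eta/n)$, by (17)-(19), while $|D^2\zeta|\le C/n^2$.

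Finally, let
$$F(t_1,t_2)=-Q'(t_1)\zeta(t_2)-h(Q(t_1))\zeta'(t_2).$$
By Taylor's formula, $y^\circ-y^F$ is $O(1)$ and has first differences $O(1/n)$. As $\eta\ge1/n$, this proves (8).

*The bound on the minimizer.* Let $0\le i\le n/20$, so that $w_i\le m/10$. By (14), $\rho_i^\circ$ is obtained by shifting the mass $\rho_0$ downwards by a sum of independent Bernoulli variables. This sum has mean $\tau_i$ and variance at most $\tau_i\le w_i^2/2$.

At least $cm$ indices $l$ satisfy $\gamma_l\ge1/2$. For each of them, Lemma 3.1(i) shows that $\rho_0$ has mass at least $c\eta(mw_i)^{1/2}$ on $[lb,lb+w_i]$. By Chebyshev's inequality, at least half of this mass arrives in
$$[\,lb-\tau_i-w_i,\ lb-\tau_i+2w_i\,].$$
These windows are disjoint, lie in $[-n/2,n/2]$, and contain at most $4w_i$ integers each. For $4\le p<\infty$, Hölder's inequality therefore gives
$$\frac1{4n^2}\sum_{|i|,|j|\le n/2}|\rho_i^\circ[j]|^p\ge(c\eta)^p\,m^{-3}\sum_{0\le i\le n/20}w_i\Big(\frac m{w_i}\Big)^{p/2}.$$

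The terms with $i\le m$ contribute at least $(c\eta)^pm^{p/2-2}$ to the right side. For $p=4$, the whole right side is at least $(c\eta)^4\log n$. Thus the normalized $\ell_p$ norm of $\rho^\circ$ over the central pixels is at least $c\eta\Gamma_p(n)$, with $c$ independent of $p$. The case $p=\infty$ follows in the limit.

By Lemma 4.1 and (27), the vertical differences of $\hat x$ differ from $\rho^\circ$ by at most $C\eta^2$. Since $\Gamma_p(n)\ge1$, this error is absorbed when $\eta_0$ is small. Hence (9).

*Statement (i).* Take $\eta=\eta_0$. Then $\|Gy\|_\infty\le C$ by (8), so (9) gives (7) for $\beta=2n^2$. The data are not constant, since otherwise $G\hat x=0$. Multiplying $y$ and $\beta$ by the same positive number multiplies $\hat x$ by that number, which gives (7) for every $\beta>0$. $\square$

**5. Conclusion.** For the isotropic discrete gradient and $p\ge4$, the spectral bounds of [7] cannot be strengthened to $\ell_p$ bounds on $G\hat x$ in terms of $Gy$ that are uniform in the size of the image. In the same range, the gradient estimates of [3, 8] have no mesh-independent counterpart for the standard discretization, even in the interior.

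We have not shown that the exponent $1/4$ is optimal. The maximum principle only bounds the amplification of the Lipschitz constant by $Cn$. We have not decided (5) for $2<p<4$. Our data depend on $n$, and it remains open whether the blow-up occurs for the exact samples of one smooth image.

**6. Appendix.**

*Proof of Lemma 3.1.* Put $\nu=1-1/m$. Let $d_\sigma[j]$ be the Taylor coefficients of $(1-\nu t)^{-\sigma}$, extended by zero for $j<0$. For $\sigma\in\{1/2,7/2\}$ and $0\le j\le m$ we have $d_\sigma[j]\asymp(j+1)^{\sigma-1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Set
$$f[j]=\chi(j/m)\,d_{1/2}[j],\qquad g[j]=\chi(j/m)\,d_{7/2}[-j-2].$$
The supports and statement (i) are immediate.

Without the cutoff, the transforms would be
$$f_0=(1-\nu\bar z)^{-1/2},\qquad g_0=z^2(1-\nu z)^{-7/2}.$$
These satisfy the bounds in (ii), because $|1-\nu z|^2=m^{-2}+\nu s^2\asymp\omega^2$. The cutoff convolves them with a kernel of integral $\chi(0)=1$. By summation by parts, this kernel is bounded by $Cm(1+m|k|)^{-7}$ on $[-\pi,\pi]$. Moreover, the ratio $\omega(k-k_1)/\omega(k)$ and its inverse are at most $1+m|k_1|$. The convolution therefore preserves (ii), and the mean value theorem gives
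$$|\widetilde f-f_0|\le Cm^{-1}\omega^{-3/2},\qquad|\widetilde g-g_0|\le Cm^{-1}\omega^{-9/2}.$$

It remains to prove (iii) for $f_0$ and $g_0$. If $s\le2/m$, each of its two terms already has the required size. If $s>2/m$, replacing $\nu$ by $1$ and $\omega$ by $s$ multiplies each term by $1+O(1/(m\omega))$. After this replacement the two terms coincide. Indeed $(1-z)^2=z^2(1-\bar z)^2$, so with principal branches
$$s^3z^2(1-z)^{-7/2}=(1-\bar z)^{3/2}z^2(1-z)^{-2}=(1-\bar z)^{-1/2}.\qquad\square$$

*Proof of Lemma 3.2.*

*Statement (i).* We have $|M_l|\ge1/5$ and

$$|M_l|^2=1-\theta_l(1-\theta_l)s^2.\tag{28}$$

For either sign of $i$, it follows that $|T_i|\le e^{-c\tau_is^2}$. By (11) and $w_i\le2m$, this is at most $Ce^{-cw_i^2\omega^2}$.

Since $M_l'/M_l=\mathrm i\,\theta_l+O(|\theta_l|s)$, logarithmic differentiation gives
$$|(z^{-a_i}T_i)'|\le C(1+w_i^2\omega)|T_i|.$$
This proves the first bound. It also shows that the derivative is $O(w_i)$, which gives the second bound because $T_i=1$ at $k=0$. Lastly,
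$$|T_{i+1}-T_i|=|\theta_i|\,s\,|T_i|\le m^{-1}w_i\omega|T_i|\le C/m.$$

*Statement (ii).* The integral defining $\mathcal E$ shows that $0<\mathcal E\le\mathcal E(0)=1$, that $\mathcal E'$, $\mathcal E''$ and $t\mathcal E'(t)$ are bounded, and that

$$t\mathcal E(t)-\mathcal E'(t)=\kappa.\tag{29}$$

The first two bounds follow at once. Write $\Lambda=m\omega\ge1$. The function $t\mapsto|E(t)|$ is $C\Lambda$-Lipschitz and equals $1$ at $t=0$. The last two bounds follow, since $\Lambda|i|/n\le w_i\omega$ and $\Lambda/n\le3/m$.

*Statement (iii).* The function $t\mapsto E(t)-\mathrm{sign}(t)$ is $\mathcal C^1$ on $[-1,1]$, and its derivative is $C\Lambda^2$-Lipschitz. Denote this derivative by $\dot E$. The term $2\delta_{i0}$ in (13) removes exactly the jump of the sign. By (28) and $ns^2=\Lambda^2-1$, at $t=i/n$ we obtain
$$n\big(E_{i-1}-|M_i|^2E_i+2\delta_{i0}\big)=-\dot E(t)+\theta(t)(1-\theta(t))(\Lambda^2-1)E(t)+O(\omega^2).$$
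Let $\Pi(t)=(1-t^2)^2(1-\theta(t))$. By (29), the right side equals $\kappa\Lambda+U(t)+O(\omega^2)$, where
$$U(t)=-\kappa\Lambda t^2+|t|\,\mathcal E(\Lambda|t|)\Big(2-\Pi(t)+\Lambda^2\big(\Pi(t)-1+t^2\big)\Big).$$

The function $U$ is continuous. Since $\Pi(0)=1$,
$$|U(t)|\le C(1+\Lambda|t|)^2,\qquad|dU/dt|\le C\Lambda(1+\Lambda|t|)\quad(t\ne0).$$
Now $R_i=T_iU(i/n)+O(\omega^2)$. Powers of $\Lambda|t|\le w_i\omega$ are absorbed by the exponential decay of $T_i$, so $|R_i|\le C$. Using also $|T_{i+1}-T_i|\le s|T_i|$, we get
$$|R_{i+1}-R_i|\le C(s+\Lambda/n+\omega^2)\le C\omega.\qquad\square$$

*Proof of Lemma 3.3.* The function $W$ has period $2\pi/b$. Its modulus is a Fejér kernel evaluated at $bk$, so it has mean $1$ over each period. On an interval of that length, $\omega$ varies by a bounded factor. In the inequality
$$\|\psi\|_\infty\le\frac1{2\pi}\int_{-\pi}^\pi|P|\,|W|\,dk$$
we may therefore replace $|P|$ by its majorant and drop $|W|$, changing only the constants $c$ and $C$. Integrating the three majorants, with $\omega\asymp|k|+1/m$, proves (i).

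For (ii), statement (i) already bounds $w_i\psi$. Put $P_*=z^{-a_i}P$. By the periodicity of $W$, the sequence $b\,(e^{2\pi\mathrm ij/b}-1)\,\psi[j-a_i]$ has the transform
$$b\,\big(P_*(k-2\pi/b)-P_*(k)\big)\,W(k).$$
The factor of $W$ is at most $2\pi$ times the maximum of $|P_*'|$ on $[k-2\pi/b,k]$, so (i) applies to this sequence. The inequality $b\,|e^{2\pi\mathrm ij/b}-1|\ge4\,\mathrm{dist}(j,b\mathbb Z)$ concludes the proof. $\square$
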